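# SAMPLE SIZES FOR TESTING CONDITIONAL INDEPENDENCE IN POINT PROCESSES WITH RARE EVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Functional methods for repeated event data assume that the event times of each object are i.i.d. draws from an object-specific random density. We study how many objects are needed to test this assumption when times are recorded in $d$ bins and the alternatives are all laws at total variation distance at least $\varepsilon$ from the model. With a fixed number $m\ge2$ of events per object, large $d$, and small $\varepsilon$, the answer is $d^m/\varepsilon^2$ up to a factor of order $\log d$. Testing is thus almost as hard as estimating the entire joint law. For $m=2$ this is the problem of testing complete positivity, for which the earlier lower bound was of order $d/\varepsilon^2$. For each fixed $\varepsilon$ below the largest possible distance, the required number is $d^{m-o(1)}$, and yet it is $o(d^m)$. For a known unbounded count distribution and explicit ranges of fixed $\varepsilon$, the exponent of $d$ is an upper quantile $m$ of the count. It falls to $2m/3$ if the model also requires the count to be independent of the density, and to $m/2$ if in addition the densities have a known bound.

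*Key words and phrases:* Complete positivity, Cox process, exchangeability, goodness of fit, minimax testing, random density, repeated events.

## 1. Introduction

Samples of short event series arise in many areas, from the bids placed in on-line auctions to the recurrences of a symptom. Wu, Müller, and Zhang (2013) developed a functional analysis for such data. In their model each object has its own random density $f$, from which its event times are drawn independently. Two events of the same object then have joint density $\mathrm E\{f(x)f(y)\}$, so the covariance of $f$ can be estimated from pooled pairs. Conditional independence holds for every Cox process, and also underlies the methods of Gervini (2016) and Panaretos and Zemel (2016).

If events interact, this assumption can fail, and the principal components computed from pooled pairs need not describe any random density. Wu, Müller, and Zhang (2013) also require the number of events to be independent of $f$, and they raise the question of checking that. We ask how much data it takes to check these assumptions. When events are rare, the evidence has to come from the sample as a whole, and the null hypothesis leaves the law of $f$ unspecified.

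Petrillo (2026) constructs tests of the Cox hypothesis that have finite-sample level and are pointwise consistent. Uniform power has been studied for two events per object and $d$ bins, where conditional independence means that the table of pair probabilities is a completely positive matrix. Bădescu and O'Donnell (2020) proved that order $d/\varepsilon^2$ objects are needed to detect all departures of size $\varepsilon$. Order $d^2/\varepsilon^2$ suffice, since the whole table can then be estimated. These are the best earlier bounds that we know of.

We close this gap up to a factor $\log d$, for every fixed number $m$ of events: for large $d$ and small $\varepsilon$, order $d^m/(\varepsilon^2\log d)$ objects are necessary. The exponent $m$ persists for gross departures from the model. On the other hand, for fixed $\varepsilon$ there is a test that uses $o(d^m)$ objects, so neither earlier bound is sharp. For random counts we find that independence of count and density can make the model polynomially easier to test.

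The lower bounds use moment matching, as developed for nonsmooth functionals by Lepski, Nemirovski, and Spokoiny (1999), Valiant and Valiant (2011), and Jiao, Han, and Weissman (2018). The new step is to fit nearly $d^m$ separate testing problems into $d$ bins, in such a way that no mixture of i.i.d. laws can exploit their overlap. For gross departures we use an integer version of a construction of Gowers and Janzer (2021), which descends from Behrend (1946) and Ruzsa and Szemerédi (1978).

The $o(d^m)$ test rests on a general theorem about estimating the value of a packing program from a sample. Its proof adapts the branching arguments of Kleitman and Winston (1982) and Impagliazzo, Paturi, and Zane (2001), iterated in the manner of the strong regularity lemma (Alon et al. (2000)). It also uses the locality of sparse packing programs (Kuhn, Moscibroda, and Wattenhofer (2006)).

Section 2 sets out the models, and Section 3 gives the principles behind the tests. The results are stated in Section 4 and discussed in Section 5. Proofs are collected in the Appendix.

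## 2. Functional Modeling of Binned Event Data

### 2.1. Three versions of the functional density model

Divide the time domain into $d$ equal bins, labeled by $[d]=\{1,\ldots,d\}$. An object consists of a count $N$ and the bins of its events, listed in random order. Given $N=l$, this list has a symmetric law $P_l$ on $[d]^l$. We call the elements of $[d]^l$ *cells*. The count distribution $\pi_l=\mathrm P(N=l)$ is fixed and known, and $\tau_m=\mathrm P(N\ge m)$.

Throughout, $f$ denotes a probability vector on $[d]$. We consider three conditions.

(C1) For each $l$ there is a law $G_l$ such that $P_l=\int f^{\otimes l}\,dG_l(f)$.

(C2) The laws $G_l$ can be taken equal to one law $G$.

(C3) This $G$ can be taken to satisfy $\max_x f(x)\le B/d$ almost surely, for a known constant $B\ge1$.

Condition (C1) is conditional independence. Condition (C2) makes the count independent of the density, as in assumption (A1) of Wu, Müller, and Zhang (2013), and (C3) corresponds to the uniform bound on the densities in their asymptotic theory. Let $\mathcal M_i$ be the class of laws satisfying the first $i$ conditions. For Poisson counts, $\mathcal M_2$ consists of the Cox processes with that count distribution.

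### 2.2. The testing problem

Write $\|\cdot\|$ for total variation distance, which is half the $\ell_1$ distance, and put
$$\Delta_i(P)=\inf_{Q\in\mathcal M_i}\sum_l\pi_l\|P_l-Q_l\|.$$
Let $n_i(d,\varepsilon)$ be the smallest number of independent objects for which some test of
$$H_0:P\in\mathcal M_i\qquad\text{against}\qquad H_1:\Delta_i(P)\ge\varepsilon$$
has both error probabilities at most $1/3$, uniformly over the two hypotheses. Tests may be randomized.

Binning preserves (C1) and (C2), and so does spreading each event over its bin with a fixed smooth density. The lower bounds for $n_1$ and $n_2$ therefore apply also to event times observed in continuous time.

## 3. Principles for Constructing Tests

### 3.1. The distance from the model as a packing program

For $x\in[d]^k$, let $f_x$ be its empirical distribution, and let $U_{x,l}$ be the law of $l\le k$ entries of $x$ drawn without replacement. Drawing with replacement gives the same result unless an index is repeated. Hence, as in Diaconis and Freedman (1980),
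$$\|U_{x,l}-f_x^{\otimes l}\|\le1-\frac{k!}{(k-l)!\,k^l}\le\frac{l^2}{k}.\tag{3.1}$$
Taking $k=l$ shows that every symmetric law on $[d]^l$ lies within
$$\bar\varepsilon_l=1-l!/l^l$$
of a mixture of i.i.d. laws.

Suppose now that $N\equiv m$, and write $P=P_m$. By the minimax theorem,
$$\Delta_1(P)=\max_{W:[d]^m\to[0,1]}\Big\{\langle W,P\rangle-\max_f\langle W,f^{\otimes m}\rangle\Big\},\tag{3.2}$$
and the maximizing $W$ can be taken symmetric.

Call $\mathcal W\subset[0,1]^V$ a *packing polytope of width $r$* if it is defined by constraints
$$W(A):=\sum_{v\in A}W_v\le c_A,\qquad |A|\le r,\quad c_A\ge0.$$
There may be any number of constraints. The polytope has *degree $D$* if each coordinate appears in at most $D$ of them.

Fix $\zeta\in(0,1)$ and an integer $k\ge m^2/\zeta$, and put $r=\binom km$. Let $V$ consist of the pairs $(\iota,x)$, where $\iota$ is an $m$-subset of $[k]$ and $x\in[d]^m$. Let $p$ be the law on $V$ under which $\iota$ is uniform and, independently, $x\sim P$. Each object supplies one draw from $p$. Define $\mathcal W_b\subset[0,1]^V$ by the constraints $\sum_\iota W(\iota,x_\iota)\le rb$, one for each $x\in[d]^k$. Then
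$$\Delta_1(P)-2\zeta\le\max_b\Big\{\max_{W\in\mathcal W_b}\langle W,p\rangle-b\Big\}\le\Delta_1(P),\tag{3.3}$$
where $b$ runs over the multiples of $\zeta$ in $[0,1+2\zeta]$.

For the right inequality, average the constraints over $x\sim f^{\otimes k}$ and insert $r^{-1}\sum_\iota W(\iota,\cdot)$ into (3.2). For the left, use a symmetric maximizer $W$ of (3.2) for every $\iota$. By (3.1), the result lies in $\mathcal W_b$ whenever $b\ge\max_f\langle W,f^{\otimes m}\rangle+\zeta$.

It therefore suffices to estimate the values of finitely many packing programs whose width does not depend on $d$.

### 3.2. Comparing objects with different counts

Under (C2), objects with many events can serve as a reference for objects with few. Take $M\ge m$ with $\pi_M>0$, and let $P_{M,l}$ be the law of $l$ events chosen at random from an object with $M$ events. If $P\in\mathcal M_2$, then $P_l=P_{M,l}$. Conversely, let $G$ be the law of $f_X$ for $X\sim P_M$. Then (3.1) gives, for every $P$,
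$$\Delta_2(P)\le\sum_{l\le m}\pi_l\|P_l-P_{M,l}\|+\frac{m^2}{M}+\tau_{m+1}.\tag{3.4}$$
If the counts are unbounded, $M$ can be taken large. Two-sample comparisons between counts then check conditional independence as well.

## 4. Theoretical Results

We begin with a fixed number of events, in which case $\mathcal M_1=\mathcal M_2$.

**Theorem 1.** *Let $N\equiv m\ge2$. There are positive constants $c,d_0,\varepsilon_0$, depending only on $m$, such that for all $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$\frac{c\,d^m}{\varepsilon^2\log d}\le n_1(d,\varepsilon)\le\Big\lceil\frac{9d^m}{\varepsilon^2}\Big\rceil.$$

The next result covers every fixed distance below the bound $\bar\varepsilon_m$, which no law exceeds.

**Theorem 2.** *Let $N\equiv m\ge2$ and fix $0<\varepsilon<1-m!/m^m$. There is a constant $C=C(m,\varepsilon)$ such that, as $d\to\infty$,*
$$d^m e^{-C\sqrt{\log d}}\le n_1(d,\varepsilon)=o(d^m).$$
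*Moreover, $o(d^m)$ objects suffice to estimate $\Delta_1(P)$ to any fixed accuracy and confidence, uniformly in $P$.*

Estimating an arbitrary $P$ to a small fixed accuracy takes order $d^m$ objects. The distance from the model can thus be estimated from a sample that is too small to estimate the law. This is a consequence of (3.3) and the following general result.

**Theorem 3.** *For every integer $r\ge1$ and all $\zeta,\delta>0$ there is an $S_0$ with the following property. Let $\mathcal W$ be a known packing polytope of width $r$ on a set $V$ of $S\ge S_0$ points. Then some estimator based on at most $\delta S$ independent draws from $p$ is within $\zeta$ of $\max_{W\in\mathcal W}\langle W,p\rangle$ with probability at least $1-\zeta$, for every law $p$ on $V$.*

For random counts, put $\tau_m^*=\sum_{l\ge m}\pi_l\bar\varepsilon_l$.

**Theorem 4.** *Fix $\pi$, $B$, $\varepsilon$ and an integer $m\ge2$, and let $d\to\infty$.*

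*(a) If $\tau^*_{m+1}<\varepsilon<\tau^*_m$, then $n_1(d,\varepsilon)=d^{m+o(1)}$.*

*(b) If $\pi$ has unbounded support and $\tau_{m+1}<\varepsilon<\min(\tau_m,\tau_2-\tau_m)$, then $n_2(d,\varepsilon)=d^{2m/3+o(1)}$.*

*(c) If $\tau_{m+1}<\varepsilon<\tau_m$, then $n_3(d,\varepsilon)\asymp d^{m/2}$.*

For unbounded counts, each part covers all sufficiently small $\varepsilon$ outside a sequence of thresholds. For example, take Poisson counts with mean 3 and $\varepsilon=0.05$. Then $\tau_6\approx0.084$ and $\tau_7\approx0.034$, all three parts apply with $m=6$, and the exponents of $d$ are $6$, $4$ and $3$.

## 5. Discussion and Concluding Remarks

Functional principal components can be computed from pairs of events, but checking the model behind them has a cost governed by the upper tail of the count. For unbounded counts, Theorem 4 shows that no sample size polynomial in $d$ and $1/\varepsilon$ suffices for any of the three models. A test of $\mathcal M_3$ is the cheapest, but it may reject merely because some densities are highly concentrated. This matters for auction data, where bids accumulate just before closing.

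The lower bounds are worst-case statements, and particular alternatives may be much easier to detect. The test behind Theorem 2 is not computationally efficient, and its proof gives only an extremely slow rate for $n_1/d^m\to0$. The exact order of $n_1$ between $d^m/\log d$ and $o(d^m)$ remains open.

Theorem 3 has other uses. The dual of an optimal transport problem with costs in $[0,1]$ is, after an affine change of variables, a packing program of width two. Any such transport cost between two laws on $S$ points can therefore be estimated to fixed accuracy from $o(S)$ draws.

## Appendix: Auxiliary Results and Proofs

Constants $c,C$ may change from line to line. We write $|X|$ for the total mass of a measure $X$.

For a finite set of bins, let $\mathcal K$ be the convex cone generated by the tensors $f^{\otimes m}$. Its normalized nonzero elements satisfy (C1). A homogeneous polynomial that vanishes on the simplex is zero, so $\mathcal K$ spans the symmetric tensors and has nonempty interior among them. Hence there is a tensor $\Theta$ such that
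$$\Theta+x\in\mathcal K\quad\text{for all symmetric }x\text{ with }\|x\|_1\le1.\tag{A.1}$$
We use (A.1) only on sets of bins whose size does not depend on $d$.

**Lemma A.1.** *Let $X_0,X_1$ be random finite measures on a countable set, depending on $d$. Suppose that $n\to\infty$ and $\mathrm P(|X_i|\ge2n)\to1$ for $i=0,1$. If the mixed Poisson processes directed by $X_0$ and $X_1$ are at distance $o(1)$, then so are the laws of $n$ conditionally independent draws from $X_0/|X_0|$ and from $X_1/|X_1|$.*

*Proof.* List the Poisson points in random order and keep the first $n$. There are at least $n$ with probability tending to one. ∎

If, with probability tending to one, $X_0/|X_0|$ satisfies $H_0$ and $X_1/|X_1|$ satisfies $H_1$, it follows that $n$ objects do not suffice for large $d$.

**Lemma A.2.** *There are absolute constants $c,\eta_0\in(0,1)$ with the following property. For every integer $j\ge2$ and $0<\eta\le\eta_0$ there are laws $\mu_0,\mu_1$ of a variable $y\ge0$ such that*
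$$|y-1|\le3\eta j^2,\qquad \mathrm E_iy\le2,\qquad \mathrm E_1|y-1|-\mathrm E_0|y-1|\ge c\eta,$$
*and the two mixtures of $\mathrm{Poisson}(\lambda y)$ are within $2^{-j/2}$ whenever $0<\lambda\le1/(30\eta^2j)$.*

*Proof.* Let $F(\phi)\propto\{\sin(j\phi/2)/\sin(\phi/2)\}^4$ be the Jackson density on $[-\pi,\pi]$. It is a trigonometric polynomial of degree less than $2j$, and it satisfies
$$\hat F(k):=\int F(\phi)\cos k\phi\,d\phi\ge0,\qquad F(0)\ge cj,\qquad\int\phi^2F(\phi)\,d\phi\le C/j^2.$$
Under $\mu_i$, give $\phi$ the density $F(\phi)\{1+(-1)^i\cos6j\phi\}$, and put $t=j\sin\phi$ and $y=(1+\eta t)^2$. Then $\mathrm E_it^2\le C$, and the first $j$ moments of $y$ agree under the two laws.

The expansion $|\sin\phi|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos2k\phi}{4k^2-1}$ gives
$$\mathrm E_1|t|-\mathrm E_0|t|=\frac{4j}{\pi}\sum_{k\ge1}\frac{\hat F(2k-6j)}{4k^2-1}\ge\frac1{16\pi j}\sum_{k\text{ even}}\hat F(k)=\frac{F(0)+F(\pi)}{16j}\ge c.$$
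Since $\big||y-1|-2\eta|t|\big|\le\eta^2t^2$, the first three assertions follow for small $\eta_0$.

Let $y_0=1+\eta^2j^2$. Then $|y-y_0|\le\eta j(2+\eta j)$, so $(y-y_0)^2/y_0\le5\eta^2j^2$. Let $p_0,p_1$ be the two mixtures and $p_*$ the $\mathrm{Poisson}(\lambda y_0)$ law. By the Cauchy–Schwarz inequality,
$$\|p_1-p_0\|_1^2\le\sum\frac{(p_1-p_0)^2}{p_*}=\sum_{k>j}\frac{(\lambda/y_0)^k}{k!}\{(\mathrm E_1-\mathrm E_0)(y-y_0)^k\}^2\le4\sum_{k>j}(5e\lambda\eta^2j)^k\le4\cdot2^{-j}.\qquad∎$$

**Proof of Theorem 1.** The empirical law satisfies $\mathrm E\|\hat P-P\|\le\frac12(d^m/n)^{1/2}$. Rejecting when its distance from $\mathcal M_1$ is at least $\varepsilon/2$ gives the upper bound.

For the lower bound, let $D=\lfloor d/(2m)\rfloor$, $H=D^m$ and $j=\lceil4\log_2H\rceil$. All limits below are uniform in $\eta\in(0,\eta_0]$.

*Construction.* Label $2mD$ of the bins by $(i,b,s)\in[m]\times[D]\times\{-1,1\}$. We call $i$ the group, $(i,b)$ the block, and $s$ the sign. A *type* is a vector $a\in[D]^m$. For $u_1,u_2\in[-1,1]$ and $u_3=\cdots=u_m=0$, let $f_{a,u_1,u_2}$ give mass $(1+su_i)/(2m)$ to the bin $(i,a_i,s)$. Put
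$$T_a^0=f_{a,0,0}^{\otimes m},\qquad T_a^\pm=\tfrac12\big(f_{a,1,\pm1}^{\otimes m}+f_{a,-1,\mp1}^{\otimes m}\big),$$
$$T_a(y)=2\min(y,1)\,T_a^0+(y-1)_+T_a^++(1-y)_+T_a^-.$$
Then $T_a(y)\in\mathcal K$ and $|T_a(y)|=1+y$.

Call a cell *complete* if it has one event in each group. Such a cell determines a type. Write $T_a(y)=A_a(y)+R_a(y)$ for the restrictions to complete and incomplete cells. On a complete cell of type $a$, the tensor $A_a(y)$ equals $2y(2m)^{-m}$ if the signs in groups 1 and 2 agree, and $2(2m)^{-m}$ if they differ.

A *line* $\ell$ in direction $i$ is a set of $D$ types that agree outside coordinate $i$. There are $mD^{m-1}$ lines. The types of a line share $2(m-1)$ bins outside group $i$, and we let $\Theta_\ell$ be a copy of $\Theta$ on those bins. With $\bar R_a=\mathrm E_0R_a(y)$, define
$$X=\sum_a\{A_a(y_a)+\bar R_a\}+\eta D^{2/3}\sum_\ell\Theta_\ell,$$
where the $y_a$ are i.i.d. from $\mu_0$ or from $\mu_1$. In both cases $X$ is symmetric and nonnegative, and $H\le|X|\le4H$ with probability tending to one.

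*Under $\mu_0$ the model holds.* Sort the incomplete cells by their first missing group. On cells missing group $i$, the tensor $R_a(y)$ does not depend on $a_i$. Hence
$$\sum_a\{\bar R_a-R_a(y_a)\}=\sum_\ell E_\ell,$$
where $E_\ell$ is a symmetric tensor on the shared bins of $\ell$ and
$$\|E_\ell\|_1\le4\max_\pm\Big|\sum_{a\in\ell}\{(y_a-1)_\pm-\mathrm E_0(y-1)_\pm\}\Big|.$$
By Hoeffding's inequality, $\|E_\ell\|_1>\eta D^{2/3}$ has probability at most $4\exp(-cD^{1/3}/j^4)$. With probability tending to one this happens for no line, and then (A.1) gives
$$X=\sum_aT_a(y_a)+\sum_\ell(E_\ell+\eta D^{2/3}\Theta_\ell)\in\mathcal K.$$

*Under $\mu_1$ the model fails.* Set $W(x_1,\ldots,x_m)=0$ unless $x_1$ and $x_2$ lie in groups 1 or 2 and $x_i$ lies in group $i$ for all $i\ge3$. In that case, with $s,s'$ the signs of $x_1,x_2$, put
$$W=\begin{cases}ss'\,\mathrm{sgn}(y_a-1)&\text{if the cell is complete and of type }a,\\-ss'&\text{if }x_1,x_2\text{ lie in one block},\\-1&\text{if }x_1,x_2\text{ lie in different blocks of one group.}\end{cases}$$
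For an arbitrary $f$, let $\psi_i=\sum_b|f(i,b,1)-f(i,b,-1)|$, and let $\Pi$ be the product of the masses of groups $3,\ldots,m$. The complete cells contribute at most $2\psi_1\psi_2\Pi$ to $\langle W,f^{\otimes m}\rangle$. The cells with $x_1,x_2$ in group $i$ contribute at most $-\psi_i^2\Pi$. Therefore
$$\langle W,f^{\otimes m}\rangle\le-(\psi_1-\psi_2)^2\Pi\le0.$$

Direct calculation gives $\langle W,A_a(y_a)\rangle=2m^{-m}|y_a-1|$ and $\langle W,R_a(y)\rangle=-2m^{-m}|y-1|$. Thus
$$\langle W,X\rangle=2m^{-m}\sum_a\{|y_a-1|-\mathrm E_0|y-1|\}+O(\eta HD^{-1/3}).$$
The sum has mean at least $c\eta H$ and standard deviation $O(\eta j^2\sqrt H)$. Since $|W|\le1$, there is a $c_m>0$ such that $\Delta_1(X/|X|)\ge c_m\eta$ with probability tending to one.

*The two cases cannot be distinguished.* Take $\lambda=1/(30\eta^2j)$. For a Poisson process directed by $\lambda X$, a sufficient statistic consists of the numbers of complete observations of each type whose signs in groups 1 and 2 agree. These are independent Poisson variables with means $\lambda y_am!/m^m$. By Lemma A.2, the two mixtures are within $H2^{-j/2}\le1/H$. Apply Lemma A.1 with $n=\lfloor\lambda H/2\rfloor$ and $\eta=\varepsilon/c_m$. ∎

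For gross departures we need a different collection of types.

**Lemma A.3.** *Fix $L>m\ge2$. For large $d$ there are $H$ subsets of $[d]$ of size $L$, called types, with $d^me^{-C\sqrt{\log d}}\le H\le d^m$ and the following property. Call two distinct bins adjacent if some type contains both, and let $\kappa(f)$ be the probability that two independent draws from $f$ are not adjacent. For $m\le l\le L$, choose at most one $l$-subset of each type, and let $U_l\subset[d]^l$ consist of the orderings of the chosen subsets. Then, for every $f$,*
$$f^{\otimes l}(U_l)\le\min\{l!/l^l,\ \kappa(f)\}.$$

*Proof.* Let $D=\lceil\sqrt{\log d}\rceil$ and $Q=\lfloor(d/L)^{1/D}L^{-m}\rfloor$. Label some of the bins by $(b,z)\in[L]\times\{0,\ldots,QL^m-1\}^D$. Put $v_b=(1,b,\ldots,b^{m-1})^\top$. Any $m$ of these vectors form a basis of $\mathbb R^m$.

For $D\times m$ matrices $A$ with entries in $\{0,\ldots,Q-1\}$, the product $A^\top A$ takes at most $(DQ^2)^{m^2}$ values. Let $\Sigma$ be the most frequent value, and take as types the sets $\{(b,Av_b):b\in[L]\}$ with $A^\top A=\Sigma$. Any $m$ bins of a type determine $A$, so
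$$d^m\ge H\ge Q^{mD}(DQ^2)^{-m^2}\ge d^me^{-C\sqrt{\log d}}.$$

Suppose that $(b,z)$ is adjacent to $m$ bins $(b_i,Av_{b_i})$ of one type. Then $z^\top z=v_b^\top\Sigma v_b$ and $z^\top Av_{b_i}=v_b^\top\Sigma v_{b_i}$ for each $i$. By linearity $z^\top Av_b=v_b^\top\Sigma v_b$, and so $\|z-Av_b\|_2^2=0$. Thus a bin adjacent to $m$ bins of a type belongs to that type.

We now use the argument of Motzkin and Straus (1965). For $\theta\in\{0,1\}$, choose a maximizer of $f^{\otimes l}(U_l)+\theta\{1-\kappa(f)\}$ with smallest support. This function is multilinear, and no monomial contains two nonadjacent bins. It is therefore affine when mass is moved between two such bins, so the bins in the support are pairwise adjacent.

If the support contains no chosen subset, then $f^{\otimes l}(U_l)=0$. If it contains a chosen subset $e$, then it lies within the type of $e$, and so contains no other chosen subset. With $s=f(e)$,
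$$f^{\otimes l}(U_l)\le l!\,(s/l)^l\le\min\{l!/l^l,\ s^2/l\},\qquad\kappa(f)=\sum_xf(x)^2\ge s^2/l.$$
The two choices of $\theta$ give the two bounds. ∎

**Proof of Theorem 2.** The upper bound and the last assertion follow from (3.3) and Theorem 3, which is proved below.

For the lower bound, fix $L>m$ with $m^2/L<\bar\varepsilon_m-\varepsilon$, and identify each type of Lemma A.3 with $[L]$. Let $x_0$ be the uniform law on $[L]^m$. Draw one tuple from $x_0$, and let $\xi$ be the uniform law on its rearrangements, so that $\mathrm E\xi=x_0$. We hide the higher moments of $\xi$ by adding rare elements of $\mathcal K$.

Let $j=\lceil\sqrt{\log d}\rceil$ and $R=8^j$. Let $g$ be a polynomial of degree at most $j$ on the symmetric tensors, with affine part $g_1$, and let $x$ be a symmetric probability tensor. If $\ell_0,\ldots,\ell_j$ are the Lagrange polynomials for the nodes $0,\ldots,j$, then $g(tRx)=\sum_k\ell_k(t)g(kRx)$. Remove the terms of degree zero and one in $t$, and set $t=1/R$. The absolute coefficients of $\ell_k$ sum to at most $(j+1)\binom jk$, so
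$$g(x)-g_1(x)=\sum_{k=0}^jw_k\,g(kRx),\qquad\sum_k|w_k|\le(j+1)2^jR^{-2}.$$
Differences of order $j+1$ vanish, so also
$$g(kRx)=\sum_{i=1}^{j+1}(-1)^{i-1}\binom{j+1}{i}g\{kR(x+i\Theta)\},$$
and every argument on the right lies in $\mathcal K$.

Since $\mathrm Eg_1(\xi)=g_1(x_0)$, these identities give a signed measure $\sigma$ on $\mathcal K$, not depending on $g$, such that
$$\mathrm Eg(\xi)-g(x_0)=\int g\,d\sigma.$$
Its total variation is at most $4(j+1)4^jR^{-2}$, and it is supported on tensors of mass at most $R'=Cj^2R$. In particular $\int|x|\,d|\sigma|\to0$. Taking $g=1$ shows that $\sigma^+$ and $\sigma^-$ have the same mass $w$, and $w\to0$. The laws
$$\nu_0=\frac{\delta_{x_0}+\sigma^+}{1+w},\qquad\nu_1=\frac{\mathrm{Law}(\xi)+\sigma^-}{1+w}$$
thus have equal moments up to degree $j$.

Give each type an independent tensor from $\nu_i$, and let $X_i$ be the sum. By Markov's inequality, the tensors drawn from $\sigma^\pm$ number $o_P(H)$ and have total mass $o_P(H)$. Hence $|X_i|=H+o_P(H)$. We always have $X_0\in\mathcal K$. For $X_1$, form $U_m$ from the drawn tuples that have no ties. Then $X_1(U_m)/|X_1|\ge1-m^2/L-o_P(1)$. By Lemma A.3, $\Delta_1(X_1/|X_1|)\ge\varepsilon$ with probability tending to one.

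Define $\lambda$ by $2\lambda R'=e^{-(m+1)j}$. For Poisson counts with means $\lambda x$, the probability of any event is a power series in $x$ whose coefficients are dominated by those of $e^{2\lambda|x|}$. The terms of degree at most $j$ have equal means under $\nu_0$ and $\nu_1$. The two mixtures for one type are therefore within
$$2\sum_{k>j}\frac{(2\lambda R')^k}{k!}\le2d^{-m-1}.$$
Summing over types gives $o(1)$. Lemma A.1, applied to $\lambda X_i$ with $n=\lfloor\lambda H/4\rfloor\ge d^me^{-C\sqrt{\log d}}$, completes the proof. ∎

The next two lemmas prepare for Theorem 3. Throughout, $S=|V|$.

**Lemma A.4.** *Fix $r,D,K,\zeta,\delta$. There is a $\gamma>0$ with the following property. Let $\mathcal W$ be a packing polytope of width $r$ and degree $D$. From independent $N_v\sim\mathrm{Poisson}(\delta y_v)$, with arbitrary $y_v\ge0$, one can estimate $S^{-1}\max_{W\in\mathcal W}\langle W,\min(y,K)\rangle$ within $\zeta$, with error probability at most $2e^{-2\gamma S}$.*

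*Proof.* Put $z=\min(y,K)$ and consider on $[0,1]^V$ the concave function
$$\Psi(W)=\langle W,z\rangle-\lambda\sum_A\{W(A)-c_A\}_+^2.$$
There are at most $DS$ constraints. A violation of size $t$ can be repaired by lowering coordinates, at a cost of at most $Kt$. Thus $\max\Psi$ exceeds the constrained maximum by an amount between $0$ and $DSK^2/(4\lambda)$.

The gradient of $\Psi$ has Lipschitz constant $2\lambda rD$. Run $J$ steps of projected gradient ascent from $0$, with step size $1/(2\lambda rD)$. The resulting $W^{(J)}$ satisfies $\max\Psi-\Psi(W^{(J)})\le\lambda rDS/J$ (Beck and Teboulle (2009), Theorem 3.1). Choose $\lambda$ and then $J$ so that the two errors total at most $\zeta S/3$.

Each step updates $W_v$ from $z_v$ and the coordinates that share a constraint with $v$. Dividing each penalty among its coordinates, we can write $\Psi(W^{(J)})=\sum_v\phi_v$. Here each $\phi_v$ depends on at most $b=(rD+1)^{J+1}$ coordinates of $z$, and each coordinate enters at most $b$ terms. The $\phi_v$ are bounded and Lipschitz in $z$, with constants depending only on the fixed parameters. As functions of $y$, they therefore lie in fixed compact subsets of the spaces $C([0,\infty]^k)$, $k\le b$.

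The constants and the functions $y\mapsto\mathrm P\{\mathrm{Poisson}(\delta y)=i\}$, $i\ge0$, span a dense subspace of $C[0,\infty]$. Indeed, if a finite signed measure annihilates them, the Laplace transform of its part on $[0,\infty)$ vanishes at $\delta$ with all derivatives. That part is then zero, and so is the mass at $\infty$.

Products of these functions span a dense subspace of $C([0,\infty]^k)$. By compactness, each $\phi_v$ has an estimator with bias at most $\zeta/3$ that uses only the corresponding counts and is bounded by a fixed constant. The bounded differences inequality, applied to the average of these estimators, gives the result. ∎

**Lemma A.5.** *Fix positive integers $r,q$, a number $\zeta>0$, and any function $\gamma:\mathbb N\to(0,\infty)$. There are integers $T,D_1,\ldots,D_T$ with the following property. Every packing polytope $\mathcal W$ of width $r$ admits families $\mathcal F_1,\ldots,\mathcal F_T$ such that:*

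*(i) $\mathcal F_t$ consists of at most $e^{\gamma(D_t)S}$ packing polytopes of width $r$ and degree $D_t$, all contained in $\mathcal W$;*

*(ii) every $W\in\mathcal W\cap\{0,1/q,\ldots,1\}^V$ lies in a member of some $\mathcal F_t$ after at most $\zeta S$ of its coordinates are set to zero.*

*Proof.* We ask a sequence of questions about a grid point $W\in\mathcal W$. At any stage, define the *bound* $c(A)$ of a set with $|A|\le r$ as the maximum of $W'(A)$ over the grid points $W'\in\mathcal W$ consistent with the answers so far. Then $c$ is monotone and subadditive, and each bound can drop at most $rq$ times. Call a set $A$ with $2\le|A|\le r$ *active* if
$$c(A)<c(A')+c(A\setminus A')\quad\text{for all nonempty }A'\subsetneq A.$$

*One round.* A round has a threshold $k\ge2$. It uses the bounds in force at its start and begins with $Z=\emptyset$. It has phases $j=2,\ldots,r$, in that order.

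In phase $j$, look for $k$ active $j$-sets of the form $A\cup B_1,\ldots,A\cup B_k$, where $A,B_1,\ldots,B_k$ are nonempty, pairwise disjoint, and disjoint from $Z$. Take the first such configuration in a fixed order, and ask whether $W(A)=c(A)$.

- If not, the bound of $A$ drops. Add $A$ to $Z$.
- If so, every remaining $W'$ has $W'(B_i)\le c(A\cup B_i)-c(A)<c(B_i)$. The bounds of all the $B_i$ drop. Add them to $Z$.

Repeat until no configuration is left.

At the end of phase $j$, the set $Z$ is a disjoint union of sets of size less than $j$ whose bounds drop in this round. The lemma of Erdős and Rado (1960) states that more than $s!(k-1)^s$ distinct $s$-sets include $k$ whose pairwise intersections coincide. Apply it to the active sets through one coordinate, with that coordinate removed. It shows that, at the end of phase $j$, each coordinate lies in fewer than $r!\,k^r$ active sets of size at most $j$ that avoid $Z$.

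A round has at most $S$ questions and at most $S/k$ positive answers. It therefore has at most $\exp\{S\log(ek)/k\}$ outcomes.

*The schedule.* Put $D_t=r!\,k_t^r$, where $2=k_1<k_2<\cdots$ grow so fast that
$$\sum_{s>t}\frac{\log(ek_s)}{k_s}\le\gamma(D_t)\quad\text{for all }t.$$
Run the rounds in the order $T,T-1,\ldots,1$, with threshold $k_t$ in round $t$. The function $c_t$ in force at the start of round $t$ then has at most $e^{\gamma(D_t)S}$ possible values. We claim that for a suitable $T$, depending only on the fixed parameters, every run has a round that ends with $|Z|\le\zeta S$.

Granting the claim, consider each possible $c_t$ for which round $t$ can end in this way, and fix one such $Z$. Put in $\mathcal F_t$ the polytope defined by $W'=0$ on $Z$ and by $W'(A)\le c_t(A)$ for the singletons and active sets avoiding $Z$. By induction on $|A|$, its points obey the bounds of all sets avoiding $Z$. By monotonicity they obey all the bounds, so the polytope lies in $\mathcal W$. It has degree $D_t$. It also contains every $W$ that leads to $c_t$, once the coordinates in $Z$ are set to zero. This gives (i) and (ii).

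*Proof of the claim.* Call an interval of round indices $(j,\rho)$-*quiet* if some set of at most $\rho S$ coordinates meets every set of size at most $j$ whose bound drops during those rounds. We prove the following by induction on $j\le r$.

> For every $\rho>0$ and every integer function $g$ with $g(a)\ge a$, there is a $T$ such that every run of $T$ rounds has a $(j,\rho)$-quiet interval $[a,g(a)]\subset[1,T]$.

The case $j=0$ is trivial. For $j\ge1$, put $\rho'=\rho/(r+2)$. Define $g^*(a)$ so that $[a+1,g^*(a)]$ consists of $\lceil rqD_a/\rho'\rceil$ consecutive intervals of the form $[a',g(a')]$. By induction, a suitable $T$ guarantees a $(j-1,\rho')$-quiet interval $[a,g^*(a)]$. Let $Z'$ be the corresponding set of coordinates.

Let $Z''$ be the set $Z$ at the end of phase $j$ of round $a$, with $Z''=\emptyset$ if $j=1$. It is a disjoint union of sets of size less than $j$ that each meet $Z'$, so $|Z''|\le r\rho'S$.

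Consider a $j$-set avoiding $Z'\cup Z''$ whose bound drops in a round of $[a+1,g^*(a)]$. The bounds of its proper subsets do not change in those rounds, so it is either a singleton or active for $c_a$. There are at most $D_aS$ such sets, and each drops at most $rq$ times. In one of the intervals $[a',g(a')]$, therefore, at most $\rho'S$ of them drop. Adding one point from each of these to $Z'\cup Z''$ shows that this interval is $(j,\rho)$-quiet.

Finally, take $j=r$, $g(a)=a$ and $\rho=\zeta/r$. In the quiet round, $Z$ is a union of at most $\rho S$ sets of size less than $r$. This proves the claim. ∎

**Proof of Theorem 3.** We may assume $\zeta<1$. Put $y=Sp$, so that $\sum_vy_v=S$. Let $N_v$ and $N_v'$ be independent $\mathrm{Poisson}(\delta y_v)$ variables. With probability tending to one, they can be generated from $3\delta S$ draws.

*Truncated weights.* Fix $K$. Apply Lemma A.5 with $q=\lceil K/\zeta\rceil$, with $\zeta/K$ in place of $\zeta$, and with $\gamma(D)$ from Lemma A.4. Use the weights $\min(y,K)$. Rounding a maximizer down to the grid and applying (ii) shows that the largest normalized value over the members of the $\mathcal F_t$ is within $2\zeta$ of the normalized value over $\mathcal W$.

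Estimate each of these values from $N$ by Lemma A.4, and take the largest estimate. By (i), this is within $3\zeta$ of $S^{-1}\max_{\mathcal W}\langle W,\min(y,K)\rangle$, except with probability at most
$$\sum_{t\le T}2e^{-\gamma(D_t)S}\le2Te^{-\gamma_KS}.\tag{A.2}$$
The constants $T$ and $\gamma_K>0$ do not depend on $\mathcal W$ or $y$.

*Large weights.* Put $\hat y=N'/\delta$ and $K_1=1/(\delta\zeta^4)$. The Cauchy–Schwarz and Markov inequalities give
$$\mathrm E\big[|\hat y_v-y_v|\,1\{\max(\hat y_v,y_v)>K_1\}\big]\le(y_v/\delta)^{1/2}(y_v/K_1)^{1/2}=\zeta^2y_v.$$
With probability at least $1-\zeta-o(1)$, the sum of these errors is at most $\zeta S$ and $\sum_v\hat y_v\le2S$. Condition on such an $N'$.

Let $q_0=\lceil1/\zeta\rceil$, and choose $K_{i+1}>K_i$ recursively so that $2\log(q_0+1)/K_{i+1}\le\gamma_{K_i}/2$. For some $i\le\lceil2/\zeta\rceil$, determined by $N'$, the $\hat y_v$ that lie in $(K_i,K_{i+1}]$ sum to at most $\zeta S$. Let $U=\{v:\hat y_v>K_{i+1}\}$, so that $|U|\le2S/K_{i+1}$. The vector equal to $\hat y$ on $U$ and to $\min(y,K_i)$ elsewhere is within $2\zeta S$ of $y$ in $\ell_1$.

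List the vectors $w\in\mathcal W$ that are supported on $U$ and have coordinates in $\{0,1/q_0,\ldots,1\}$. There are at most $e^{\gamma_{K_i}S/2}$ of them. For each $w$, the nonnegative $W$ that vanish on $U$ and satisfy $w+W\in\mathcal W$ form a packing polytope of width $r$. Estimate its value for the weights $\min(y,K_i)$ by the first step, and add $\langle w,\hat y\rangle/S$. Then maximize over $w$.

By (A.2), all these estimates are accurate with probability tending to one. Changing the weights costs $2\zeta$, rounding on $U$ costs $2\zeta$, and estimation costs $3\zeta$. Rescaling $\zeta$ and $\delta$ finishes the proof. ∎

**Proof of Theorem 4.** Each upper bound combines finitely many tests. Every count $l$ with $\pi_l>0$ occurs in a positive fraction of the objects. Repetition and majority voting reduce the error probabilities at the cost of a constant factor.

(a) If $\Delta_1(P)\ge\varepsilon$, then for some $2\le l\le m$ with $\pi_l>0$, the law $P_l$ is at distance at least $\varepsilon-\tau^*_{m+1}$ from the mixtures of i.i.d. laws. The test of Theorem 1 gives $n_1=O(d^m)$.

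For the lower bound, choose $M$ and $\zeta\in(0,1/2)$ with $\sum_{l=m}^M\pi_l(\bar\varepsilon_l-\zeta)>\varepsilon$. For each $m\le l\le M$, draw $P_l$ independently from the construction in the proof of Theorem 2, at distance $\bar\varepsilon_l-\zeta$. Take the other $P_l$ uniform. The data can be generated from $n$ draws from each $P_l$. For $n\le d^me^{-C\sqrt{\log d}}$, the laws of these draws differ by $o(1)$ between the two hypotheses.

(b) Put $\zeta=\varepsilon-\tau_{m+1}$, and choose $M\ge2m^2/\zeta$ with $\pi_M>0$. By (3.4), any alternative has $\|P_l-P_{M,l}\|\ge\zeta/2$ for some $l\le m$ with $\pi_l>0$. Equality of two laws on $S$ points can be tested against any fixed distance with $O(S^{2/3})$ draws from each (Chan et al. (2014)). Hence $n_2=O(d^{2m/3})$.

The lower bound adapts the device of heavy elements from two-sample testing (Batu et al. (2013)). Choose new constants $M\ge m$, $L>M$ and $\zeta>0$ with
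$$\min(\tau_2-\tau_m,\ \tau_m-\tau_{M+1})-\zeta-M^2/L>\varepsilon,$$
and take the types of Lemma A.3. Within a type, let $x_0$ be the law of an object whose count has law $\pi$ and whose events are i.i.d. uniform. Obtain $\xi$ from $x_0$ by replacing, for each $m\le l\le M$, the conditional law given $N=l$ by the uniform law on the rearrangements of one uniformly drawn tuple. Then $\mathrm E\xi=x_0$ and $\xi\le Kx_0$, where $K=L^M$.

Let $\lambda=H^{-1/3}/\log H$. Independently, give each type the measure $x_0$ with probability $\zeta\lambda$. Otherwise give it $\lambda x_0$ in case 0, and an independent copy of $\lambda\xi$ in case 1. The sum has mass $\{1+\zeta+o_P(1)\}\lambda H$. In case 0 its normalization lies in $\mathcal M_2$.

In case 1, form the sets $U_l$ from the drawn tuples without ties. Then $P_l(U_l)\ge1-\zeta-M^2/L-o_P(1)$ for $m\le l\le M$. For $2\le l<m$, the first two events are nonadjacent with probability $1/L$. Take any $G$ and put $\bar\kappa=\int\kappa\,dG$. By Lemma A.3, the distance from $P$ to the law generated by $G$ is at least
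$$(\tau_2-\tau_m)\bar\kappa+(\tau_m-\tau_{M+1})(1-\bar\kappa)-\zeta-M^2/L-o_P(1).$$
So $\Delta_2(P)\ge\varepsilon$ with probability tending to one.

Now list the Poisson objects of one type in random order. On lists of length $k$, the law in case 0 dominates $\zeta\lambda\,x_0^{\otimes k}/(e\,k!)$. The two cases agree for $k\le1$. For $k\ge2$ they differ by at most $(K\lambda)^kx_0^{\otimes k}/k!$. The $\chi^2$ divergence for one type is thus at most
$$\frac e{\zeta\lambda}\sum_{k\ge2}\frac{(K\lambda)^{2k}}{k!}=O(\lambda^3)=o(1/H).$$
The two product laws are therefore at distance $o(1)$. Lemma A.1 applies with $n=\lfloor\lambda H/4\rfloor=d^{2m/3+o(1)}$.

(c) We test by learning, as in Acharya, Daskalakis, and Kamath (2015). Put $\zeta=\varepsilon-\tau_{m+1}$, and ignore the event times of objects with $N>m$.

Under (C3), replacing $G$ by the empirical law of $J$ draws changes $P_l$ by at most $(B^l/J)^{1/2}$ in expected $\ell_1$ distance. The vectors $f\le B/d$ have an $\ell_1$ net of any fixed radius with $e^{O(d)}$ elements. So $\mathcal M_3$, restricted to counts at most $m$, also has such nets. Minimum distance selection from $k$ candidates has expected error at most three times that of the best candidate, plus $O\{(\log k/n)^{1/2}\}$ (Devroye and Lugosi (2001), Chapter 6). Under $H_0$, therefore, $O(d)$ objects yield a $\hat Q\in\mathcal M_3$ that has any prescribed accuracy with probability $0.9$. Since $\|P_l-\hat Q_l\|_2^2\le(B/d)^l\|P_l-\hat Q_l\|_1$, we can ensure
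$$s_l^2:=\|P_l-\hat Q_l\|_2^2\le\zeta^2d^{-l}\quad\text{for all }l\le m\text{ with }\pi_l>0.$$
Under $H_1$, some such $l$ has $s_l^2\ge4\zeta^2d^{-l}$.

From $n$ fresh objects with count $l$, estimate $s_l^2$ by the U-statistic with kernel $\langle\delta_x-\hat Q_l,\delta_{x'}-\hat Q_l\rangle$. Its variance is at most $C(\|P_l\|_2s_l^2/n+\|P_l\|_2^2/n^2)$, and $\|P_l\|_2\le(B/d)^{l/2}+s_l$. By Chebyshev's inequality, the threshold $2\zeta^2d^{-l}$ separates the two cases when $n\ge Cd^{l/2}$. Thus $n_3=O(d+d^{m/2})=O(d^{m/2})$.

For the lower bound, choose $M$ and $\eta>0$ with $(\tau_m-\tau_{M+1})(1-M!B^M\eta)>\varepsilon$. For $m\le l\le M$, let $P_l$ be the symmetrized empirical law of $\lfloor\eta d^m\rfloor$ independent uniform tuples in $[d]^l$. Take the other $P_l$ uniform. For $m\le l\le M$, every member of $\mathcal M_3$ gives the support of $P_l$ mass at most $l!B^l\eta$, so $\Delta_3(P)\ge\varepsilon$. A sample from this random $P$ can be coupled to agree with a sample from the uniform model unless some tuple is selected twice. That event has probability at most $n^2/\lfloor\eta d^m\rfloor$. Hence $n_3\ge cd^{m/2}$. ∎
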